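# Wins, Draws, and Partial Orders: A One-Sum Proof of the 1/3 Guarantee for Greedy Quantifier Scoping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Manshadi, Gildea, and Allen (2013) build a partial order greedily from pairwise probabilities and show that it has at least one third of the optimal weight. Their argument bounds the three edge labels separately, and one of these bounds needs a step that they omit. We give a complete proof that reads a single sum in two ways, treating the input as a tournament with two points for a win and one for a draw. The proof is for the algorithm as their text describes it; their pseudocode has a sign misprint, which we correct. It also covers their refined algorithm and arbitrary nonnegative weights.

## 1 Introduction

The sentence *each editor sent a note to every author* has three scope-bearing noun phrases. For any two of them, a classifier can estimate how likely it is that the first outscopes the second, that the second outscopes the first, or that neither does. These estimates may conflict, so a system for quantifier scope disambiguation must reconcile them into one partial order. Manshadi, Gildea, and Allen (2013), henceforth **MGA13**, do so with a greedy algorithm. Their Theorem 1 says that it comes within a factor of three of the optimum.

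Their proof compares the output with the total weight of each of the three labels, and then averages. It is short, but the comparison for the reversed label does not follow from the reason given. Completing it takes the analysis of greedy ranking by Cohen, Schapire, and Singer (1999), henceforth **CSS99**.

We simplify the argument by scoring each pair as a match. Two observations then suffice.

- When a node is selected, it *scores* at least one point per match against the nodes still waiting.
- It *concedes* to the nodes already selected at most three times the weight that its insertion earns.

Summed over all nodes, these are the same points, and the theorem follows (Sect. 3.2). No label has to be bounded separately.

## 2 Task definition

Let $V$ be a set of $n$ nodes. Each ordered pair of distinct nodes carries probabilities $p_{u,v}(+)$, $p_{u,v}(-)$, $p_{u,v}(\epsilon)$ that sum to one, with

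$$p_{v,u}(+)=p_{u,v}(-),\qquad p_{v,u}(\epsilon)=p_{u,v}(\epsilon).$$

A partial order is represented as a transitive directed acyclic graph, or **TDAG**. In a TDAG $G$ on $V$, the pair $\{u,v\}$ earns $p_{u,v}(+)$ if $(u,v)$ is an edge, $p_{u,v}(-)$ if $(v,u)$ is an edge, and $p_{u,v}(\epsilon)$ if neither is. The **weight** $w(G)$ is the total earned by all pairs, and $OPT$ is the largest weight of a TDAG. This is the objective in Eq. (7) of MGA13. No pair earns more than one, so $OPT\le\binom n2$.

## 3 Our framework

### 3.1 Building the order

Figure 1 restates the algorithm of MGA13.[^1] Ties in step 3 may be broken in any way.

> 1. Start with $R=V$ and with $G$ empty.
> 2. For $u\in R$, compute $\pi(u)=\sum_{v\in R\setminus\{u\}}\big(p_{u,v}(+)-p_{u,v}(-)\big)$.
> 3. Select $u^*\in R$ with the largest $\pi$. Put $S^-=\sum_{v\in G}p_{u^*,v}(-)$ and $S^\epsilon=\sum_{v\in G}p_{u^*,v}(\epsilon)$.
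> 4. Delete $u^*$ from $R$.
> 5. Insert $u^*$ into $G$. If $S^->S^\epsilon$, draw an edge to $u^*$ from every other node of $G$.
> 6. Go back to step 2 until $R$ is empty, then return $G$.

*Figure 1: The greedy algorithm.*

Step 5 settles the pairs that $u^*$ forms with earlier nodes, and those pairs together earn $\max(S^-,S^\epsilon)$.

### 3.2 Counting the points

**Theorem 1** (MGA13). *For any pairwise probabilities, the algorithm in Figure 1 returns a TDAG $G$ with $w(G)\ge OPT/3$.*

**Proof.** Number the nodes $1,\dots,n$ in order of selection. Edges run from earlier to later nodes, and a node that receives one receives one from every earlier node. So $G$ is acyclic and transitive.

Give $u$ two points for a win over $v$ and one for a draw:

$$q(u,v)=2p_{u,v}(+)+p_{u,v}(\epsilon)=1+p_{u,v}(+)-p_{u,v}(-).$$

Every match shares out two points, so in the tournament on $R$ the average score is $|R|-1$. Node $u$ scores $|R|-1+\pi(u)$, so step 3 selects a leader, whose score is at least the average. Thus node $i$ scores at least $n-i$ against later nodes. Node $j$ concedes $2S_j^-+S_j^\epsilon$ to earlier nodes, where the subscript marks round $j$. Hence

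$$OPT\;\le\;\binom n2\;\le\;\sum_{i<j}q(i,j)\;=\;\sum_j\big(2S_j^-+S_j^\epsilon\big)\;\le\;3\sum_j\max(S_j^-,S_j^\epsilon)\;=\;3\,w(G).\qquad\blacksquare$$

### 3.3 Dealing with refinements and general weights

In practice, MGA13 allow step 5 to connect a subset of the earlier nodes to $u^*$, provided that the result is a TDAG and the choice earns at least as much as all-or-none. This only turns the final equality of the proof into "$\le$", so the guarantee holds for every such refinement.

The three weights on a pair may also be arbitrary nonnegative numbers, with sum $t(u,v)$. Keep $q=2p(+)+p(\epsilon)$, which now equals $t+p(+)-p(-)$. The values of $\pi$ sum to zero over $R$, so $\pi(u^*)\ge0$, and node $i$ scores at least $\sum_{j>i}t(i,j)$ against later nodes. The same chain then holds with $\sum_{i<j}t(i,j)$ in place of $\binom n2$.

## 4 Examples

Call the noun phrases of our opening sentence $a,b,c$, and give them the invented probabilities

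$$p_{a,b}=p_{a,c}=(0.5,\,0.3,\,0.2),\qquad p_{b,c}=(0.9,\,0,\,0.1),$$

listed in the order $+,-,\epsilon$. The algorithm selects $b,a,c$ and returns the chain $b>a>c$, of weight $1.7$. Figure 2 shows the sum from the proof, by rows and by columns.

| | against $a$ | against $c$ | points scored |
|---|---|---|---|
| $b$ | 0.8 | 1.9 | $2.7\ge2$ |
| $a$ | | 1.2 | $1.2\ge1$ |
| points conceded | $0.8\le3\cdot0.3$ | $3.1\le3\cdot1.4$ | 3.9 |

*Figure 2: Rows are bounded by the selection rule, and columns by the insertion rule.*

The proof uses each of these two rules once, and neither can be dropped. Take two nodes with $p_{u,v}(+)=1$. Selecting $v$ first earns nothing, and so does never drawing edges. If instead $p_{u,v}(\epsilon)=1$, always drawing edges earns nothing.

## 5 Related work

The only earlier proof of Theorem 1 that we know is the "proof idea" of MGA13. It rests on their Eq. (8), which asserts that

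$$w(G)\ \ge\ \sum_{u\prec v}p_{u,v}(\lambda)\qquad\text{for each }\lambda\in\{+,-,\epsilon\}.$$

They attribute all three inequalities to step 5, and their $\prec$ is an arbitrary total order. Two repairs are needed. First, $\prec$ cannot be arbitrary: in Sect. 4, taking $a\prec b\prec c$ and $\lambda=+$ would give $1.7\ge1.9$. The selection order does work. Second, even for that order, step 5 yields only the cases $+$ and $\epsilon$. For the case $-$, one must also show that the total backward weight is at most the total forward weight.

That last fact is the core of Theorem 5 of CSS99, the factor-two guarantee for greedy total ordering. The selection rule comes from CSS99, and so does the idea that the selected node is at least average, which we reuse.

The repaired proof thus has three label totals, three comparisons with $w(G)$, and an averaging step. Ours uses the same two properties of the algorithm, but needs one total and no cases. It also bypasses the comparison of forward with backward weight. Since the original is already brief, the gain lies more in structure than in length.

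The scoring itself is standard. Counting a draw as half a win is the usual convention for round-robin tournaments and for the rule of Copeland (1951). The matrix $q/2$ appears as the pair order matrix in work on bucket orders (Gionis et al., 2006; Thies et al., 2026). Our contribution is to notice that its rows describe the selection step of MGA13 while its columns bound the insertion step.

## 6 Summary and future work

With the sign misprint corrected, the 1/3 guarantee of MGA13 follows from summing one triangular table by rows and by columns. The factor three is the two points for a win plus the one point for a draw.

The proof uses nothing about the optimum beyond the trivial upper bound. It would be interesting to know whether, for probability inputs, the transitivity of the optimum yields a better constant for the same algorithm.

## References

William W. Cohen, Robert E. Schapire, and Yoram Singer. 1999. Learning to order things. *Journal of Artificial Intelligence Research*, 10:243–270.

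Arthur H. Copeland. 1951. A "reasonable" social welfare function. Seminar notes, University of Michigan.

Aristides Gionis, Heikki Mannila, Kai Puolamäki, and Antti Ukkonen. 2006. Algorithms for discovering bucket orders from data. In *Proceedings of KDD*.

Mehdi Manshadi, Daniel Gildea, and James Allen. 2013. Plurality, negation, and quantification: Towards comprehensive quantifier scope disambiguation. In *Proceedings of the 51st Annual Meeting of the Association for Computational Linguistics*, pages 64–72.

Santo M. A. R. Thies, Juan C. Alfaro, and Viktor Bengs. 2026. MORE-PLR: Multi-output regression employed for partial label ranking. arXiv:2609.29386.

[^1]: Figure 3 of MGA13 prints $p_{v,u^*}(-)$ in $S^-$. The edge $(v,u^*)$ drawn in step 5 earns $p_{u^*,v}(-)$, and their text says that the option of greater weight is taken, so we follow the text. The correction is necessary: on two nodes with $p_{u,v}(+)=1$, the printed formula draws no edge and earns $0$, while $OPT=1$.
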